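# A Finite and Exact Cutting Plane Algorithm for Indefinite Quadratic Programs over Simple Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pure cutting plane algorithms that minimize an arbitrary quadratic function over a polytope with zero tolerance. We prove that finitely many linear cuts, each with a doubly nonnegative (DNN) certificate of validity, eliminate the polytope whenever the active constraints are linearly independent at every non-isolated global minimizer. This covers all quadratic programs over simple polytopes, such as boxes and simplices, and all those with finitely many minimizers. Neither strict complementarity nor a second-order sufficient condition is required. For rational data we give an algorithm that finds such cuts without prior knowledge of the optimum. Without the independence assumption the result remains true for a more general certificate, which tests all pairs of vertices of the removed piece. It then fails for sum-of-squares certificates of any fixed degree, even if the Hessian has only one positive eigenvalue. No bound on the number of cuts is claimed.

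**Key words:** Indefinite quadratic programming, Cutting plane, Doubly nonnegative relaxation, Finite convergence, Exact solution, Copositivity.

## 1. Introduction

We study quadratic programs

$$\begin{array}{ll}\text{minimize} & f(x)=x^{\mathsf T}Qx+2c^{\mathsf T}x+c_0\\ \text{s.t.} & x\in P,\end{array}\tag{1.1}$$

where $Q$ is any symmetric matrix and $P=\{x\in\mathbb R^n\mid Ax\le b\}$ is a full-dimensional polytope with an irredundant description. We write $f^*$ for the optimal value and $X^*$ for the set of global minimizers.

A pure cutting plane algorithm adds one linear inequality after another, each time proving that the removed piece contains nothing better than the incumbent. It is *finite and exact* if, with zero tolerance, it eliminates $P$ after finitely many cuts. The idea goes back to Tuy (1964) for concave objectives and to Ritter (1966) for indefinite quadratic ones. Zwart (1973) showed that Ritter's method need not converge. Finite methods for (1.1) have since been obtained by other means, for instance by branching on the Karush–Kuhn–Tucker (KKT) conditions (Burer and Vandenbussche, 2008).

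For concave objectives Porembski (2002) obtained a finite and exact pure cutting plane algorithm. His FC condition forces every face of $P$ on the boundary of the incumbent level set to be a vertex. These vertices are cut off one by one. What remains is separated from that boundary by a "δ-belt", which guarantees cuts of uniform depth.

For indefinite objectives Qu, Sun and Xu (2025) proposed cuts certified by the DNN relaxation, following work on the concave case by Konno (1976) and Qu, Zeng and Lou (2023). They report strong computational results with a positive tolerance and no branching. At zero tolerance their Theorem 2 provides a cut at a KKT point that satisfies a second-order condition and a form of strict complementarity. Their Remark 4 points out that the remaining case contains the problem of certifying copositivity. Similar regularity conditions underlie the finite convergence theorem of Nie (2014) for Lasserre's hierarchy.

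We show that DNN cuts are finite and exact without these two conditions. The set $X^*$ may be infinite and nonconvex. We need only linear independence of the active constraints at non-isolated minimizers, which holds for every objective if $P$ is simple (Theorems 3.2 and 4.1). We know of no earlier result of this kind for indefinite objectives and cuts in the original variables. For arbitrary polytopes we prove the same with a more general certificate (Theorem 3.1), and we show that no fixed degree of sum-of-squares certificate suffices there (Theorem 4.2). These results concern termination, not running time. They do not cover nonquadratic objectives or the convergence of Tuy's concavity cuts.

Section 2 introduces the certificates and a way of producing small cuts. Section 3 proves that finitely many cuts suffice. Section 4 gives the algorithm and the counterexample.

## 2. Valid cuts and their certificates

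We work in $E=\mathbb R^r$, $r=n+1$, identify $x$ with $(x,1)$, and denote the last coordinate of $y\in E$ by $t(y)$. Affine functions then become linear forms, and $P$ becomes the pointed cone

$$K=\operatorname{cone}(P)=\{y\in E\mid a_i(y)\ge0\ \text{for all } i\},$$

where $a_i$ is the slack of the $i$th constraint. For a level $\gamma$ let $B_\gamma$ be the symmetric bilinear form with $B_\gamma(x,x)=f(x)-\gamma$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

For a polyhedral cone $C$ we define two convex cones of quadratic forms that are nonnegative on $C$.

- $\mathcal D(C)$ consists of the finite sums of squares of linear forms and of products $gh$ of linear forms $g,h$ that are nonnegative on $C$.
- $\mathcal V(C)$ consists of the forms $\sigma(y)+\Phi(y,y)$, where $\sigma$ is positive semidefinite and $\Phi$ is bilinear and nonnegative on $C\times C$.

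Clearly $\mathcal D(C)\subseteq\mathcal V(C)$, and both cones grow when $C$ shrinks. If a linear map $X$ sends $C$ into $C'$ and $\varphi\in\mathcal D(C')$, then $\varphi\circ X\in\mathcal D(C)$. For linear forms with $|u|\le g$ and $|v|\le h$ on $C$ we have

$$gh+uv=\tfrac12(g+u)(h+v)+\tfrac12(g-u)(h-v)\in\mathcal D(C).\tag{2.2}$$

The *cap* of a cut $h\ge0$ is the part of the current cone on which $h\le0$. The cut is a *DNN cut* for a quadratic form $\varphi$ if $\varphi\in\mathcal D(\text{cap})$, and a *pair cut* if $\varphi\in\mathcal V(\text{cap})$. For $\varphi(y)=B_\gamma(y,y)$ we speak of a cut *for the level $\gamma$*. Such a cut removes no point with $f(x)<\gamma$.

By Farkas' lemma, the DNN test is the semidefinite feasibility problem in Lemma 1 of Qu, Sun and Xu (2025). Its size is polynomial in that of the current description. We allow every cut that passes this test, not only those produced by their cut generating program.

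The pair test has one inequality for each pair of vertices of the cap. Tests of this type are used on simplices in copositivity detection (Bundfuss and Dür, 2008; Sponsel, Bundfuss and Dür, 2012). If $f$ is concave, then $2B_\gamma(v,w)\ge f(v)+f(w)-2\gamma$. In that case every valid cut, including one obtained by Porembski's cone adaptation, is a pair cut.

An inequality $g\ge0$ is *derivable* if it holds on the cone that remains after some finite sequence of cuts of the specified type. A sequence that is certified for a cone is also certified for every polyhedral subcone. Hence derivations can be carried out one after another.

The next two lemmas are a version of the δ-belt argument.

LEMMA 2.1. *Let $\mu$ be a linear form, $S$ a polytope in the hyperplane $\{\mu=1\}$, and $\varphi$ a quadratic form. There is a constant $\kappa$ with the following property. If $0<\delta\le1$, $v\in S$ and $\varphi(v)>\kappa\delta$, and if $S'\subseteq S$ is a polytope on which $\|y-v\|\le\delta$, then $\varphi\in\mathcal D(\operatorname{cone}S')$ and $\varphi>0$ on $S'$.*

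*Proof.* Put $d=y-\mu(y)v$. The form $\varphi-\varphi(v)\mu^2$ is a linear combination of the products $\mu d_k$ and $d_jd_k$. Let $\kappa$ bound the sum of the absolute values of the coefficients for all $v\in S$. On $\operatorname{cone}S'$ we have $|d_k|\le\delta\mu\le\mu$. By (2.2), the forms $\delta\mu^2\pm\mu d_k$ and $\delta\mu^2\pm d_jd_k$ lie in $\mathcal D(\operatorname{cone}S')$. Hence so does $\varphi-(\varphi(v)-\kappa\delta)\mu^2$. □

LEMMA 2.2. *Fix a polytope $S$, a point $o$ and $\delta>0$. Given any point $v_0$ of a polytope $S'\subseteq S$, finitely many linear programs yield a point $v\in S'$ with $|v-o|\ge|v_0-o|$ such that $\|y-v\|\le\delta$ on the cap in $S'$ of the cut*

$$4(v-o)^{\mathsf T}(v-y)\ge\delta^2.\tag{2.3}$$

*Starting from $S$, only finitely many such cuts can be added in succession. If $g$ is affine and $o=R\nabla g$ with $R>0$, then*

$$g(v)\le g(v_0)+\max_{y\in S}|y|^2/(2R).\tag{2.4}$$

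*Proof.* Start with $v=v_0$, and maximize and minimize each coordinate over the cap. If this gives a point $y$ with $\|y-v\|>\delta$, then

$$|y-o|^2=|v-o|^2+|y-v|^2-2(v-o)^{\mathsf T}(v-y)\ge|v-o|^2+\delta^2/2 .$$

Replace $v$ by $y$ and repeat. This stops because $S$ is bounded.

The points $v$ of all later cuts satisfy (2.3). The points at which cuts are made are therefore uniformly separated, so there are finitely many. Expanding $|v-o|^2\ge|v_0-o|^2$ gives (2.4). □

## 3. Finite convergence with zero tolerance

### 3.1. THE DIFFICULTY AND THE CONDITION

Throughout this section $B=B_{f^*}$, and cuts on $K$ are cuts for the level $f^*$.

In contrast to the concave case, a global minimizer cannot always be cut off when it is found. Let

$$f(x)=\Big(\sum_{i=1}^5x_i\Big)^2-4\sum_{i=1}^5x_ix_{i+1}\quad(x_6=x_1),\qquad P=\Big\{x\ge0\ \Big|\ \sum_i x_i\le1\Big\}.$$

This is the Horn form. It is nonnegative on the orthant, but it is not the sum of a positive semidefinite form and a form with nonnegative coefficients (Hall and Newman, 1963).

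Suppose that a DNN cut removed the minimizer $0$. Every term of its certificate would vanish at $0$, and comparing linear parts shows that the factors of all nonzero terms would be homogeneous. This is the forbidden decomposition. The same argument applies after any cuts that leave a neighborhood of $0$ intact.

We must therefore first pass cuts *through* minimizers. The caps of these cuts may contain other minimizers, which cause the same difficulty. We resolve this by induction on the faces of $\operatorname{conv}X^*$. Cuts through the facets of a face make the cap of a cut through the face itself thin enough to be certified. For DNN cuts we use the following condition.

**LI** *Every extreme point $z$ of $\operatorname{conv}X^*$ is an isolated point of $X^*$, or the rows of $A$ active at $z$ are linearly independent.*

LI holds if $P$ is simple or if $X^*$ is finite.

### 3.2. THE OPTIMAL SET AND SEPARABLE FACES

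If $f$ is strictly convex on the affine hull of a face $F$ of $P$, let $z_F$ be its minimizer on that affine hull. Vertices count as such faces. Let $\Gamma$ be the finite set of those $z_F$ that lie in $P$, and put $K^*=\operatorname{cone}(X^*)$. The following facts are standard.

LEMMA 3.1. *The set $Z^*$ of extreme points of $\operatorname{conv}X^*$ is contained in $\Gamma$, so $K^*$ is polyhedral. Moreover, $B(z,y)\ge0$ for all $z\in K^*$ and $y\in K$.*

*Proof.* Let $z\in Z^*$ lie in the relative interior of the face $F$. Then $f$ is stationary at $z$ and convex on the affine hull of $F$. A direction of zero curvature would make $z$ the midpoint of a segment in $X^*$. Hence $z=z_F$.

For $z\in X^*$, $y\in K$ and $\tau>0$ we have $0\le B(z+\tau y,z+\tau y)=2\tau B(z,y)+\tau^2B(y,y)$. Divide by $\tau$, let $\tau\to0$, and extend to $K^*$ by linearity. □

We call a face $G$ of $K^*$ *separable* if there are finitely many linear forms $\alpha_i\ge0$ on $G$ and $\beta_i\ge0$ on $K$ with

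$$B(p,y)=\sum_i\alpha_i(p)\beta_i(y)\qquad\text{for all }p\in\operatorname{span}G,\ y\in E.\tag{3.5}$$

Faces of separable faces are separable. Lemma 3.1 and (3.5) immediately give the following.

LEMMA 3.2. *Let $G$ be a face of $K^*$ and $C$ a polyhedral cone. Let $X:E\to\operatorname{span}G$ and $Y:E\to E$ be linear maps with $XC\subseteq G$ and $YC\subseteq K$. Then $y\mapsto B(Xy,Yy)$ lies in $\mathcal V(C)$. If $G$ is separable, it lies in $\mathcal D(C)$.*

For $z\in X^*$ put $\ell_z=B(z,\cdot)$ and $G_z=K^*\cap\ker\ell_z$. This is a face of $K^*$. The next lemma is the only place where LI is used.

LEMMA 3.3. *Under LI, the face $G_z$ is separable for every $z\in Z^*$.*

*Proof.* The face $G_z$ is generated by the points $z'\in Z^*$ with $B(z,z')=0$, and for each of them the segment $[z,z']$ lies in $X^*$. If $z$ is isolated, $G_z$ is therefore the ray through $z$, and $B(\tau z,y)=\tau\ell_z(y)$ has the form (3.5).

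Otherwise the forms $a_i$ active at $z$ are linearly independent. For $p\in G_z$, Lemma 3.1 and Farkas' lemma give $B(p,\cdot)=\sum_i\alpha_i(p)a_i$ with $\alpha_i(p)\ge0$. Since $B(p,z)=0$, only active forms occur. The coefficients are then unique and extend linearly to $\operatorname{span}G_z$. □

### 3.3. CUTS THROUGH THE OPTIMAL SET

We first treat a region on which the form is strictly positive. The cone may contain lines, because minimizers need not be vertices.

LEMMA 3.4. *Let $T$ be a polyhedral cone in a subspace $U$ of $E$, $g$ a linear form, and $\varphi$ a quadratic form that is positive on $\{u\in T\mid g(u)\le0\}\setminus\{0\}$. Let $W\subseteq T$ be a finite set on which $g>0$. Then $g\ge0$ is derivable on $T$ by DNN cuts for $\varphi$, all of which are positive on $W$.*

*Proof.* Let $L=T\cap(-T)$. We may assume $T\ne\{0\}$, and we distinguish three cases.

(1) *$L=\{0\}$.* Take a bounded section $S=T\cap\{\mu=1\}$ that generates $T$, and scale the points of $W$ into $S$. Choose $\eta>0$ such that $S_\eta=S\cap\{g\le\eta\}$ misses $W$ and $\varphi>0$ on $S_\eta$.

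As long as the current section contains a point $v_0$ with $g(v_0)<0$, add the cut of Lemma 2.2, homogenized by $\mu$. By (2.4), for large $R$ all points $v$ lie in $S_\eta$. For small $\delta$, Lemma 2.1 certifies every cap and no cap meets $W$. The process is finite by Lemma 2.2.

In the remaining cases $\varphi$ is positive definite on $L$, because one of $\pm u$ has $g\le0$. Write $u=u'+u''$ with $u'\in L$ and $u''$ in the $\varphi$-orthogonal complement of $L$. Then $\varphi(u)=\varphi(u')+\varphi(u'')$ and $T=L+T''$, where $T''\subseteq T$ is the pointed cone of all components $u''$.

(2) *$g$ vanishes on $L$.* Apply (1) to $T''$ and the image of $W$, and compose the cuts with $u\mapsto u''$. They remain certified because $\varphi(u')$ is a sum of squares.

(3) *$g$ does not vanish on $L$.* Choose a linear form $\mu$ with $\mu(u'')\ge\|u''\|$ on $T''$. The cut $h(u)=g(u)+M\mu(u'')\ge0$ is positive on $W$ for every $M\ge0$. On its cap,

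$$(M-M_0)\|u''\|\le-g(u'),$$

where $M_0$ depends only on $g$.

Choose $\eta>0$ such that $\varphi(u')-\eta g(u')^2$ is positive semidefinite. By (2.2), $\eta g(u')^2+\varphi(u'')\in\mathcal D(\text{cap})$ for large $M$. Thus $h\ge0$ is a DNN cut. The remaining cone has lineality space $L\cap\ker g$, so (2) applies to it. □

We now come to the main step. Tilting an inequality by a large multiple of a supporting form, combined with induction on faces, is familiar from integer programming (Schrijver, 1980; see also Cornuéjols and Patil, 2026). Here the induction runs over the faces of $K^*$, which need not be faces of $K$.

PROPOSITION 3.1. *Let $g$ be a linear form that is nonnegative on $K^*$, and let $G=K^*\cap\ker g$. Then $g\ge0$ is derivable on $K$ by pair cuts that are nonnegative on $K^*$. If $G$ is separable, they can be chosen to be DNN cuts.*

*Proof.* We use induction on $\dim G$ and prove both statements together. "Certified" refers to $\mathcal D$ if $G$ is separable and to $\mathcal V$ otherwise.

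Let $V=\operatorname{span}G$ and $U=V^\perp$, and write $y=p+u$ with $p\in V$ and $u\in U$. Then $g(y)=g(u)$. Let $T$ and $W$ be the projections of $K$ and $Z^*\setminus G$ onto $U$, so that $g>0$ on $W$. Fix a point $e$ in the relative interior of $G$.

*Claim. Let $h$ be a linear form on $U$ that is positive on $W$, and let $\lambda>0$. After finitely many certified cuts that are nonnegative on $K^*$, every remaining point $y$ with $h(u)\le0$ satisfies*

$$p-\tau e\in G\qquad\text{for all }\tau\le\lambda\|u\|.\tag{3.6}$$

For $G=\{0\}$ there is nothing to prove, so that case uses no induction hypothesis. Otherwise let $\psi_i\ge0$ be the facet inequalities of $G$ in $V$, scaled so that $\psi_i(e)=1$. Consider the finitely many inequalities

$$\psi_i(p)\pm\lambda u_k+Mh(u)\ge0,\qquad k=1,\dots,r.\tag{3.7}$$

Their left-hand sides equal $\psi_i$ on $G$, and for large $M$ they are positive on $Z^*\setminus G$. Each of them is therefore valid for $K^*$ and exposes a facet of $G$. By induction all of them are derivable. If $h(u)\le0$, they give $\psi_i(p)\ge\lambda\|u\|$ for all $i$. This proves the claim.

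(1) *Suppose that $B(e,e)>0$.* Choose $\lambda>0$ such that

$$\sigma(u)=\frac{\lambda^2B(e,e)}{r}\,|u|^2+B(u,u)$$

is positive semidefinite. Choose $\Lambda\ge0$ such that $2|a_i(u)|\le\Lambda\|u\|\,a_i(e)$ whenever $a_i(e)>0$. Apply the claim with $h=g$ and with $\lambda+\Lambda$ in place of $\lambda$. Let $C$ be the cap of $g\ge0$ in the remaining cone. Direct expansion gives

$$B(y,y)=\frac1{2r}\sum_{k=1}^r\sum_{\epsilon=\pm1}B\big(p+\epsilon\lambda u_ke,\ p+2u-\epsilon\lambda u_ke\big)+\sigma(u).\tag{3.8}$$

For $y\in C$ the first arguments lie in $G$ by (3.6). We check that the second arguments lie in $K$.

- If $a_i(e)=0$, then $a_i$ vanishes on $V$, and its value at the second argument is $2a_i(y)\ge0$.
- If $a_i(e)>0$, then (3.6) gives $a_i(p)\ge(\lambda+\Lambda)\|u\|\,a_i(e)$, which dominates the other two terms.

By Lemma 3.2 and (3.8), $g\ge0$ is itself a certified cut.

(2) *Suppose that $B(e,e)=0$.* Since $B\ge0$ on $G\times G$ and $e$ is a relative interior point, $B$ vanishes on $V\times V$. Hence $\beta(u):=B(e,u)=B(e,y)$ is nonnegative on $T$. Let $\mu$ be a linear form that is nonnegative on $T$ and whose zeros in $T$ form the lineality space of $T$.

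We show that $B(u,u)>0$ for every $u\in T\setminus\{0\}$ with $g(u)\le0$ and $\mu(u)\beta(u)=0$. Since $\beta$ vanishes on the lineality space, such a point has $\beta(u)=0$. Choose $p\in V$ with $p+u\in K$. For large $\tau$ we have $\tau e-p\in G$, so $\tau e+u\in K$ and

$$B(u,u)=B(\tau e+u,\tau e+u)\ge0 .$$

Equality would put $\tau e+u$ in $K^*$, hence in $G$ because $g(u)\le0$. This contradicts $u\ne0$.

By compactness of the unit sphere, for large $\lambda_0$ the form

$$\varphi(u)=B(u,u)+2\lambda_0\,\mu(u)\beta(u)$$

is positive on $\{u\in T\mid g(u)\le0\}\setminus\{0\}$. Lemma 3.4 provides DNN cuts $h_1,\dots,h_m$ for $\varphi$ that derive $g\ge0$ on $T$ and are positive on $W$. As forms in $y$ they are nonnegative on $K^*$.

Choose $\lambda$ with $\lambda_0|\mu(u)|\le\lambda\|u\|$ on $U$, and apply the claim to every $h_j$. Then add $h_1,\dots,h_m$ in this order. We have

$$B(y,y)=2B\big(p-\lambda_0\mu(u)e,\ y\big)+\varphi(u).\tag{3.9}$$

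On the cap of $h_j$, the first term is certified by (3.6) and Lemma 3.2. The second is certified because this cap projects into the corresponding cap in $T$. After $h_m$ has been added, $g\ge0$ holds. □

### 3.4. ELIMINATION OF THE POLYTOPE

THEOREM 3.1. *For every problem (1.1), finitely many pair cuts for the level $f^*$ reduce $P$ exactly to $\operatorname{conv}X^*$, and one more eliminates it. If $P$ or $\operatorname{conv}X^*$ is a simplex, all these cuts can be chosen to be DNN cuts.*

*Proof.* Apply Proposition 3.1 to each inequality of a finite description of $K^*$. The final cut $-t\ge0$ has cap $K^*$. It is a pair cut because $B\ge0$ on $K^*\times K^*$.

If $P$ is a simplex, the $a_i$ form a basis of the linear forms, and expanding $B(p,\cdot)$ in this basis gives (3.5) for $G=K^*$. If $\operatorname{conv}X^*$ is a simplex, expand $p$ in the basis $Z^*$ of $\operatorname{span}K^*$ instead. In both cases all faces of $K^*$ are separable.

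For the final cut, let $p$ be the orthogonal projection of $y$ onto $\operatorname{span}K^*$ and $u=y-p$. Then $B(y,y)=B(p,y)+B(u,y)$. The first term lies in $\mathcal D(K^*)$ by Lemma 3.2. So does the second, by (2.2), since $u=0$ on $K^*$. □

Under LI alone we cannot assume that $K^*$ is separable. We use the faces $G_z$ instead, and make the minimizers removable by small cuts.

THEOREM 3.2. *If LI holds, then finitely many DNN cuts for the level $f^*$ eliminate $P$.*

*Proof.* Let $z\in Z^*$, and describe $G_z$ in $E$ by finitely many inequalities $\psi\ge0$. For large $M$ each form $\psi+M\ell_z$ is nonnegative on $G_z$ and positive on $Z^*\setminus G_z$, so it exposes a face of $G_z$. By Lemma 3.3 and Proposition 3.1, the inequalities $\psi+M\ell_z\ge0$ are derivable by DNN cuts. Doing this for all $z\in Z^*$ leaves a cone $K'=\operatorname{cone}(P')\supseteq K^*$ with

$$K'\cap\ker\ell_z=G_z\qquad\text{for all }z\in Z^*.\tag{3.10}$$

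We show that every $w\in P'$ has a polyhedral neighborhood in $P'$ on which $f-f^*$ has a DNN certificate. If $f(w)>f^*$, this follows from Lemma 2.1.

Let $w\in X^*$, and put $\ell=\ell_w$ and $G=K'\cap\ker\ell$. Write $w$ as a convex combination of $Z^*$, and let $z$ have positive weight in it. By Lemma 3.1 and (3.10), $G$ is a face of $G_z$, so it is separable. In (3.5) drop the terms whose $\alpha_i$ vanishes on $G$. Evaluating (3.5) at $y=w$ and a relative interior point $p$ of $G$ then gives $\beta_i(w)=0$ for all $i$.

Decompose $y=p+u$ orthogonally with $p\in\operatorname{span}G$. Since $\ell$ is positive on the generators of $K'$ outside $G$, there is $M>0$ with

$$\alpha_i(p)+M\ell(y)\ge0\quad\text{and}\quad|u_k|\le M\ell(y)\qquad\text{on }K'.$$

As $\ell(u)=\ell(y)$, we have

$$B(u,y)=t\,\ell(y)+B(u,y-tw)=t\,\ell(y)+\sum_ku_k\chi_k(y),$$

where the linear forms $\chi_k$ vanish at $w$. Together with $B(y,y)=B(p,y)+B(u,y)$ this gives

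$$B(y,y)=\sum_i\big(\alpha_i(p)+M\ell\big)\beta_i+\ell\cdot\Big(\frac t2-M\sum_i\beta_i\Big)+\sum_{k=1}^r\Big(M\ell\cdot\frac{t}{2rM}+u_k\chi_k\Big).\tag{3.11}$$

The inequalities $M\sum_i\beta_i\le t/2$ and $|\chi_k|\le t/(2rM)$ define a neighborhood of $w$ in $P'$. On it (3.11) is a DNN certificate, by (2.2).

By compactness there is $\delta>0$ such that every subset of $P'$ within distance $\delta$ of a point of $P'$ lies in one of these neighborhoods. With this $\delta$ all cuts of Lemma 2.2 are DNN cuts, and finitely many of them eliminate $P'$. □

## 4. Implementation and necessity of a condition

### 4.1. THE ALGORITHM

The construction in Section 3 uses $f^*$ and $\operatorname{conv}X^*$, which are not known in advance. We now show that the cutting process can discover both. The data are assumed to be rational.

The algorithm keeps an incumbent value $\gamma$ and a set $Z\subseteq\Gamma$ of KKT points with value $\gamma$. It uses two standard search operations. Compare the purification step of Al-Khayyal and Sherali (2000) and Section 4 of Qu, Sun and Xu (2025).

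*Purification.* Let $v\in P$, and let $\tilde f$ differ from $f$ by an affine function. Let $F$ be the smallest face of $P$ containing $v$.

- If $f$ is strictly convex on the affine hull of $F$, move toward the minimizer of $\tilde f$ on that hull, stopping there or at the boundary of $F$.
- Otherwise move to the boundary of $F$ along a direction in which $\tilde f$ has nonpositive curvature and slope.

After at most $n+1$ such steps we have a face $F$ for which $z_F$ is defined, and a point $w\in F$ that minimizes $\tilde f$ on the affine hull of $F$, with $\tilde f(w)\le\tilde f(v)$.

*Recording a point $z\in\Gamma$.* While $z$ is not a KKT point, take a descent step and purify with $\tilde f=f$. This stops because $\Gamma$ is finite. If now $f(z)<\gamma$, set $\gamma:=f(z)$ and $Z:=\{z\}$. If $f(z)=\gamma$, add $z$ to $Z$.

We start with $\gamma=\infty$ and record a vertex of $P$. Then we perform the following two phases for $j=1,2,\dots$. Whenever $(\gamma,Z)$ changes, we restart at $j=1$ and keep all cuts.

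(1) *Belt phase.* For each inequality $g\ge0$ of a fixed description of $\operatorname{conv}Z$, set $s=1$. Repeat the following while the current polytope contains a point $v_0$ with $g(v_0)<-2/j$.

- Compute $v$ as in Lemma 2.2 with $\delta=2^{-s}$, where $R$ is fixed so large that (2.4) gives $g(v)\le-1/j$.
- If $f(v)-\gamma>\kappa\delta$, with $\kappa$ from Lemma 2.1 for $P$ and $B_\gamma$, add the cut (2.3).
- Otherwise purify $v$ with $\tilde f=f+g/s$, record the resulting $z_F$ if it lies in $P$, and increase $s$ by one.

(2) *Exact phase.* Run at most $j$ elementary steps of the construction in Theorem 3.2, applied to $P$ with $\gamma$ and $\operatorname{conv}Z$ in place of $f^*$ and $\operatorname{conv}X^*$. If it produces a sequence of cuts that is verified to be certified and to eliminate $P$, add these cuts and stop. Otherwise add nothing.

The construction in the exact phase is effective. All faces, projections and cuts can be taken rational, and the existence of a certificate is a decidable semidefinite feasibility problem. The constants $M$, $\lambda$ and $\Lambda$ are subject to explicit finite tests. The triples $(\lambda_0,R,1/\delta)$ in case (2) of Proposition 3.1, and the last value of $1/\delta$ in Theorem 3.2, are found by trying positive integers in a fixed order. Each trial gives a finite sequence of cuts whose required properties can be checked. Hence the construction halts successfully if LI holds, $\gamma=f^*$ and $\operatorname{conv}Z=\operatorname{conv}X^*$.

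THEOREM 4.1. *For rational data satisfying LI, the algorithm stops after finitely many DNN cuts with $\gamma=f^*$ and $\emptyset\ne Z\subseteq X^*$. If the exact phase uses Theorem 3.1 and pair cuts instead, the same conclusion holds for every rational problem (1.1).*

*Proof.* Every cut is certified for a level at least as large as the final $\gamma$. So if the algorithm stops, $\gamma=f^*$.

Suppose that it does not stop. Since $\Gamma$ is finite, $(\gamma,Z)$ is eventually constant.

We first show that every belt phase is then finite. For fixed $g$ and $s$, Lemma 2.2 allows only finitely many cuts. An infinite phase would therefore produce, for every $s$, a face $F_s$ and a purified point $w_s\in F_s$ with

$$f(w_s)+g(w_s)/s\le\gamma+\kappa2^{-s}-1/(js).\tag{4.12}$$

Some face $F$ occurs infinitely often. Along these indices $w_s\to z_F$ by strict convexity, so $z_F\in\Gamma$ and $f(z_F)\le\gamma$. If $f(z_F)=\gamma$, then $f(w_s)\ge\gamma$, and (4.12) gives $g(z_F)\le-1/j$, so $z_F\notin Z$. In either case recording $z_F$ changes $(\gamma,Z)$, a contradiction.

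Hence $j\to\infty$. By Lemma 2.1, no cut of a belt phase removes a point with $f\le\gamma$. All such points of $P$ thus satisfy $g\ge-2/j$ for all $g$ and $j$, so they lie in $\operatorname{conv}Z$.

For $z,z'\in Z$ the KKT property gives $B_\gamma(z,z')=\frac12\nabla f(z)^{\mathsf T}(z'-z)\ge0$. Hence $f\ge\gamma$ on $\operatorname{conv}Z$. It follows that $\gamma=f^*$ and $\operatorname{conv}Z=\operatorname{conv}X^*$. The exact phase then succeeds for large $j$, a contradiction. □

### 4.2. THE CONDITION CANNOT BE DROPPED

A *certificate of degree $d$* for a cut is a representation of $f-\gamma$ as a finite sum of terms $\pi^2g_1\cdots g_k$. Here $\pi$ is a polynomial, the $g_i$ are affine functions that are nonnegative on the cap, $k\ge0$, and $2\deg\pi+k\le d$. DNN cuts are the case $d=2$. The following theorem shows that raising the degree cannot replace LI.

THEOREM 4.2. *For every $d\ge2$ there is a rational problem (1.1) with $n=144d^3+1$, in which $Q$ has exactly one positive eigenvalue, such that no cut removing a point of $P$ has a certificate of degree $d$ for a level $\gamma\ge f^*$.*

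*Proof.* Let $m=72d^3$. Let $D\subset\mathbb R^m$ be a polytope with rational vertices on the unit sphere that contains the ball of radius $1/2$ about the origin. Put

$$P=\{(s,x,x')\mid 0\le s\le1,\ x\in sD,\ x'\in(1-s)D\},$$

$$f=s^2-|x|^2+(1-s)^2-|x'|^2 .$$

Then $f\ge0$ on $P$. The vertices of $P$ are the points $(1,v,0)$ and $(0,0,v)$ with $v$ a vertex of $D$, and $f$ vanishes at all of them.

A cut that removes a point removes a vertex, by symmetry $(1,v,0)$. Hence $\gamma=0$, and for some small $\tau>0$ the cap contains the points $(1-\tau,(1-\tau)v,\tau w)$ for all $w\in D$. Under this substitution $f$ becomes $\tau^2(1-|w|^2)$. A nonzero affine function that is nonnegative on $D$ is a positive multiple of $1+a^{\mathsf T}w$ with $|a|\le2$. A certificate of degree $d$ would therefore express $1-|w|^2$ as a sum of terms

$$\pi(w)^2\prod_{i=1}^k(1+a_i^{\mathsf T}w),\qquad |a_i|\le2,\quad 2\deg\pi+k\le d.\tag{4.13}$$

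Let $w$ be a centered Gaussian vector with covariance $(2/m)I$, so that $\mathbb E(1-|w|^2)=-1$. We obtain a contradiction by showing that every term (4.13) has nonnegative expectation.

Write $a_i^{\mathsf T}w=\sigma\xi$ with $\xi$ standard normal and $\sigma\le\sqrt{8/m}=1/(3d^{3/2})$. The orthonormal Hermite polynomials satisfy $\xi H_j=\sqrt{j+1}\,H_{j+1}+\sqrt j\,H_{j-1}$. On polynomials of degree at most $d-1$, multiplication by $a_i^{\mathsf T}w$ therefore has $L^2$ operator norm at most $2\sigma\sqrt d\le2/(3d)$. Expanding the product in (4.13) and using the Cauchy–Schwarz inequality, we find that its expectation is at least

$$\mathbb E[\pi^2]\,\Big(2-\big(1+\tfrac{2}{3d}\big)^d\Big)\ge\mathbb E[\pi^2]\,\big(2-\exp(2/3)\big)\ge0 .\qquad\square$$

## References

Al-Khayyal, F.A. and Sherali, H.D. (2000), On Finitely Terminating Branch-and-Bound Algorithms for Some Global Optimization Problems, *SIAM Journal on Optimization* 10, 1049–1057.

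Bundfuss, S. and Dür, M. (2008), Algorithmic Copositivity Detection by Simplicial Partition, *Linear Algebra and its Applications* 428, 1511–1523.

Burer, S. and Vandenbussche, D. (2008), A Finite Branch-and-Bound Algorithm for Nonconvex Quadratic Programming via Semidefinite Relaxations, *Mathematical Programming* 113, 259–282.

Cornuéjols, G. and Patil, V. (2026), A Hereditary Property of Cutting Plane Procedures, arXiv:2609.02038.

Hall, M. and Newman, M. (1963), Copositive and Completely Positive Quadratic Forms, *Proceedings of the Cambridge Philosophical Society* 59, 329–339.

Konno, H. (1976), Maximization of a Convex Quadratic Function under Linear Constraints, *Mathematical Programming* 11, 117–127.

Nie, J. (2014), Optimality Conditions and Finite Convergence of Lasserre's Hierarchy, *Mathematical Programming* 146, 97–121.

Porembski, M. (2002), Cone Adaptation Strategies for a Finite and Exact Cutting Plane Algorithm for Concave Minimization, *Journal of Global Optimization* 24, 89–107.

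Qu, Z., Sun, D. and Xu, J. (2025), Progressive Bound Strengthening via Doubly Nonnegative Cutting Planes for Nonconvex Quadratic Programs, arXiv:2510.02948.

Qu, Z., Zeng, T. and Lou, Y. (2023), Globally Solving Concave Quadratic Programs via Doubly Nonnegative Relaxation, arXiv:2302.05930.

Ritter, K. (1966), A Method for Solving Maximum-Problems with a Nonconcave Quadratic Objective Function, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4, 340–351.

Schrijver, A. (1980), On Cutting Planes, *Annals of Discrete Mathematics* 9, 291–296.

Sponsel, J., Bundfuss, S. and Dür, M. (2012), An Improved Algorithm to Test Copositivity, *Journal of Global Optimization* 52, 537–551.

Tuy, H. (1964), Concave Programming under Linear Constraints, *Soviet Mathematics* 5, 1437–1440.

Zwart, P.B. (1973), Nonlinear Programming: Counterexamples to Two Global Optimization Algorithms, *Operations Research* 21, 1260–1266.
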